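# When a random tour is enough: approximate master tours and treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1998, Deineko, Rudolf, and Woeginger characterized the symmetric travelling salesman instances that have a *master tour*, that is, a tour whose shortcut to every subset of the cities is optimal. We study a relaxation in which the tour is drawn at random and, for every fixed subset, its shortcut has to be within a constant factor of the optimum in expectation.

Our main result is that such a random tour exists for every connected edge-weighted graph of treewidth at most $w$, with a factor that depends only on $w$. To our knowledge, the best previous factor was logarithmic, even for series-parallel graphs. We also show that the $n\times n$ grid requires a factor $\Omega(\sqrt{\log n})$. Hence a minor-closed class admits such random tours with a uniform constant if and only if its treewidth is bounded.

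**Key words.** travelling salesman problem, master tour, universal TSP, a priori TSP, treewidth

**AMS subject classifications.** 90C27, 05C83, 05C12, 68W20

## 1. Introduction

A *network* is a finite connected graph $G=(V,E)$ with positive edge lengths and shortest-path metric $d$. A *tour* $\pi$ is a linear order of $V$. For $S\subseteq V$, let $\pi(S)$ be the length of the round trip that visits $S$ in the order $\pi$, and let $\mathrm{opt}(S)$ be the length of a shortest round trip through $S$. Following Papadimitriou [22], $\pi$ is a *master tour* if $\pi(S)=\mathrm{opt}(S)$ for all $S$.

Deineko, Rudolf, and Woeginger [6] proved that a master tour exists precisely when the distance matrix is a permuted Kalmanson matrix. Outerplanar networks satisfy this condition, but $K_{2,3}$ with unit lengths already violates it. It is therefore natural to ask which networks allow a salesman to plan once and lose only a constant factor. We define the *master ratio* $\mu(G)$ as the least $\mu$ for which some random tour $\pi$ satisfies

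$$\mathbf E\,\pi(S)\le \mu\cdot \mathrm{opt}(S)\qquad\text{for all } S\subseteq V. \tag{1.1}$$

This is the randomized form of the *universal TSP* of Platzman and Bartholdi [23] and Jia et al. [15].

Schalekamp and Shmoys [25] observed that $\mu(G)$ is at most the distortion with which $G$ embeds into random trees. This gives $O(\log|V|)$ in general [11], which is tight for expanders [2, 12]. It gives a constant for bounded outerplanarity [3] and for bounded pathwidth [19]. The method cannot cover treewidth two, where the distortion may be $\Omega(\log |V|)$ [13].

For deterministic tours, Hajiaghayi, Kleinberg, and Leighton [14] obtained the ratio $O(\log^2|V|)$ on graphs with an excluded minor. Erschler and Mitrofanov obtained $O(\log|S|)$ for bounded Assouad–Nagata dimension [10], which includes bounded treewidth, and a constant for hyperbolic graphs of bounded degree [9]. The recent embedding of bounded-treewidth metrics into $L_1$ [21] does not by itself bound $\mu$, because the grid is an $L_1$ metric too.

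We prove the following.

1. For every $w$ there is a constant $C(w)$ such that $\mu(G)\le C(w)$ for all networks of treewidth at most $w$.
2. The $n\times n$ grid with unit lengths has $\mu=\Omega(\sqrt{\log n})$.

Result (1) is the main one. Result (2) is a short converse, needed because the planar lower bounds in [14, 18] are stated for deterministic tours. Together they show that the master ratio is bounded on a minor-closed class exactly if the treewidth is.

Result (1) also has a deterministic consequence. On a network of bounded treewidth, for *every* probability distribution on the subsets of cities, one fixed tour is on average within a constant factor of re-optimizing. In general metrics this is known when the cities appear independently [26]. We do not obtain one tour that is good for all subsets simultaneously, and we do not study running times.

*Organization of the paper.* Section 2 fixes notation and quotes three known facts. Section 3 approximates an arbitrary walk, at almost all places and scales, by almost shortest paths. Section 4 constructs the random tour and analyzes it along one such path. Section 5 derives the results, and section 6 lists open questions.

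## 2. Definitions and preliminaries

By the triangle inequality, $\pi(S)$ is monotone in $S$. At the expense of a factor two in (1.1), we may scale and round the edge lengths to integers and then subdivide the edges. For $w\ge2$ this keeps the treewidth at most $w$. *From now on, $w\ge 2$ and all edges have length one.*

We write $B(x,r)$ for the closed ball and $|P|$ for the length of a walk $P$. A path is *$\eta$-straight* if the length of each subpath is at most $1+\eta$ times the distance between its ends. The *$h$-components* of a vertex set are the connected components that arise when any two of its vertices at distance at most $h$ are joined.

The first fact is standard: take the elimination tree of a chordal supergraph with clique number at most $w+1$.

**Proposition 2.1.** *If $G$ has treewidth at most $w$, then there is a rooted tree on $V$ with two properties. Every edge of $G$ joins a vertex to one of its ancestors. The set $T_v$ consisting of $v$ and its descendants has at most $w$ neighbours outside $T_v$.*

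In particular, every connected vertex set $K$ has a *top*, that is, a vertex $v\in K$ with $K\subseteq T_v$.

**Proposition 2.2** (Distel [7], Liu [20]). *For every $w$ there is a number $\nu$ such that, for every $h>0$, the vertices of every graph of treewidth at most $w$ split into two colour classes whose $h$-components have diameter at most $\nu h$ in the metric $d$.*

Let $f:\mathbb R\to\mathbb R$ be $1$-Lipschitz. For an interval $I=[p,q)$, let $3I$ be the concentric closed interval of triple length, and put

$$m(I)=\frac{f(q)-f(p)}{|I|},\qquad \alpha(I)=\sup_{y,y'\in 3I}\frac{|f(y')-f(y)-m(I)(y'-y)|}{|I|}.$$

Up to a factor $8$, $\alpha(I)\,|I|$ is the uniform distance of $f$ from the affine functions on $3I$.

**Proposition 2.3** (Dorronsoro [8], Jones [16]). *There is an absolute constant $C$ such that every dyadic interval $I_0$ satisfies $\sum\alpha(I)^2|I|\le C|I_0|$, where the sum runs over the dyadic intervals $I\subseteq I_0$.*

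## 3. Combinatorial properties of walks

In this section $G$ is arbitrary. The lemmas are weak metric versions of the flatness estimate of Jones [17] (see David and Schul [5]) and of the corona decomposition of David and Semmes [4]. We prove them directly.

Fix $0<\eta\le 1/10$ and an integer $A\ge100$; implied constants depend only on these. Let $\gamma$ be a walk of length $L\geq 1$ with vertex set $S$. The letter $\rho$ ranges over the powers of two with $4\le\rho\le L$. A family $(X_\rho)$ of vertex sets is *sparse* if $\sum_\rho\rho|X_\rho|=O(L)$.

**Lemma 3.1.** *Let $P$ be a concatenation of shortest paths, called links. Assume that the length of every run of consecutive links is at most $1+\eta/3$ times the distance between its ends. Then $P$ can be decomposed recursively into parts and gaps, of total length $O(|P|)$, as follows.*

*(i) $P$ is a part.*

*(ii) Every part $\Pi$ contains edge-disjoint subwalks, its gaps, whose replacement by shortest paths turns $\Pi$ into an $\eta$-straight path $\Gamma(\Pi)$.*

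*(iii) Every gap is divided into at most three parts.*

*Proof.* Let the part $\Pi$ be a run of links. Choose its gaps, all of positive length, so as to minimize the length outside the gaps plus $1+\eta$ times the length of the replacing paths.

Let $x$ precede $y$ on $\Gamma(\Pi)$. Let $p$ be the start of the replacing path containing $x$, or $x$ itself if there is none. Define $q$ symmetrically for $y$. A single gap from $p$ to $q$ would cost at most $(1+\eta)(d(p,x)+d(x,y)+d(y,q))$. By minimality, the subwalk from $x$ to $y$ has length at most $(1+\eta)d(x,y)$. This proves (ii).

Minimality also shows that the ends of a gap of length $g$ are at distance at most $g/(1+\eta)$. So the gap does not lie inside a link. Divide it into the end of a link, a run of whole links, and the beginning of a link. If the two outer parts have total length $s$, then

$$g\le s+(1+\eta/3)\bigl(g/(1+\eta)+s\bigr),$$

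and hence $g\le5s/\eta$. The outer parts receive no gaps, and the middle part is treated recursively. All outer parts are edge-disjoint, so the gaps have total length at most $5|P|/\eta$. □

**Lemma 3.2.** *There are a family $\mathcal G$ of $\eta$-straight paths of total length $O(L)$ and a sparse family $(X'_\rho)$ with the following property. If $a\in S$ and $d(a,X'_\rho)>2\rho$, then some $\Gamma\in\mathcal G$ has a subpath of length $8A\rho$ that lies within $2\rho$ of $S$ and whose middle vertex lies within $2\rho$ of $a$.*

*Proof.* For a subwalk $J$ of $\gamma$, let $c(J)$ be the distance between its ends, and let $\mathrm{rad}(J)$ be the largest distance of one of its vertices from its start. Call $J$ *short* if $\mathrm{rad}(J)\le3$. Every other $J$ can be cut into two *halves*, both with $c\ge \mathrm{rad}(J)/6$. If $c(J)\le\mathrm{rad}(J)/2$, cut at a vertex farthest from the start. Otherwise cut at a vertex at distance $\lfloor c(J)/2\rfloor$ from the start.

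To *process* $J$, begin with the partition $\{J\}$. Replace non-short pieces by their halves, one at a time, for as long as the following condition can be kept: for every run of consecutive pieces, $\sum c$ is at most $1+\eta/3$ times the distance between the ends of the run. Call the result $\mathcal P(J)$. Then process both halves of every non-short piece of $\mathcal P(J)$. We start by processing $\gamma$.

Let $\mathcal P'(J)$ arise from $\mathcal P(J)$ by halving all non-short pieces. The *excess* of a run in $\mathcal P'(J)$ is $\sum c$ minus the distance between its ends. Let $g(J)$ be the excess of all of $\mathcal P'(J)$. The sum of $g(J)$ over the processed subwalks telescopes and is at most $L$.

No non-short piece $K\in\mathcal P(J)$ could be halved. Hence one of its halves lies in a run of $\mathcal P'(J)$ whose $\sum c$ is at most $1+3/\eta$ times its excess. The union of these runs is covered by two subfamilies of pairwise disjoint runs, and disjoint runs have total excess at most $g(J)$. So the non-short pieces of $\mathcal P(J)$ satisfy $\sum\mathrm{rad}(K)\le12(1+3/\eta)g(J)$. There are at most $L$ short pieces altogether. Therefore

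$$\sum_J\sum_{K\in\mathcal P(J)}\mathrm{rad}(K)=O(L). \tag{3.1}$$

Replace every piece of $\mathcal P(J)$ by a shortest path between its ends, and apply Lemma 3.1 to the resulting walk $P(J)$. Let $\mathcal G$ consist of all paths $\Gamma(\Pi)$ obtained in this way.

Fix $\rho$. Call a piece *large* if its radius exceeds $\rho$, and a gap *large* if its length does. Whenever $J$ is $\gamma$ or a half of a large piece, mark the following positions on $P(J)$: its two ends, the ends of the links of large pieces, and the ends of the parts of large gaps. Let $X'_\rho$ consist of the vertices that lie $i\rho$ steps from a mark along $P(J)$, for $0\le i\le 6A$. By (3.1) and Lemma 3.1, this family is sparse.

Let $a\in S$. Descending through large pieces, we reach such a $J$ and a piece of $\mathcal P(J)$ that contains $a$ and is not large. Let $y$ be the start of its link. If $d(a,X'_\rho)>2\rho$, then the window $Y$ of $6A\rho$ steps on both sides of $y$ contains no mark. All links meeting $Y$ therefore have length at most $\rho$. So $Y$ lies within $\rho$ of $S$, and its ends are at distance at least $5A\rho$ from $y$.

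Now descend through large gaps until we reach a part $\Pi\supseteq Y$ none of whose large gaps meets $Y$. In $\Gamma(\Pi)$, the window $Y$ is altered only on subwalks of length at most $\rho$. This yields the required subpath. □

**Lemma 3.3.** *There is a sparse family $(X''_\rho)$ with the following property. If $a\in S$ and $d(a,X''_\rho)>3\rho$, then $S\cap B(a,5A\rho)$ lies within $2\rho$ of a path $P$ that satisfies $d(P(t),P(t'))\ge|t-t'|-\rho$ for all $t,t'$.*

*Proof.* Let $\lambda(r)$ be the least number of edges of a connected subgraph that has all of $S$ within distance $r$. The function $\lambda$ is nonincreasing and at most $L$. Put $\Lambda=12A\rho$ and $\Delta_\rho=\lambda(\rho)-\lambda(4\Lambda)$. Then $\sum_\rho\Delta_\rho=O(L)$, so it suffices to find $X''_\rho$ of size $O(1+\Delta_\rho/\rho)$.

Take a tree that attains $\lambda(\rho)$, and delete all its leaves $\rho$ times in succession. If fewer than two vertices remain, a centre of the tree will do for $X''_\rho$. Otherwise call the remaining tree $H$. It has $S$ within distance $2\rho$. It has at most $\Delta_\rho/\rho$ leaves, since a path of length $\rho$ was deleted at each of them. Moreover,

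(∗) a connected subgraph that has all of $H$ within distance $3\Lambda$ saves at most $\Delta_\rho$ edges compared with $H$.

Cut $H$ into paths at its branch vertices. Cut each path into *sections* of length $\Lambda$ and possibly one shorter section at its end. A section is *inner* if its path contains a full section on either side of it. These three sections form its *surrounding*. Only $O(\Delta_\rho/\rho)$ sections are not inner.

An inner section is *bent* if the ends of its surrounding are at distance less than $3\Lambda-\rho$. A third of the bent sections have edge-disjoint surroundings. Replace these surroundings by shortest paths. By (∗), there are at most $3\Delta_\rho/\rho$ bent sections.

An inner section is *crowded* if one of its vertices $x$ is within $\Lambda/2$ of a vertex $z$ of $H$ outside its surrounding. Take a third of the crowded sections with edge-disjoint surroundings, and choose each of them independently with probability $1/2$. Then drop those whose $z$ is interior to a chosen surrounding. For some outcome, the number $k$ of remaining sections is at least a twelfth of the number of crowded ones.

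For each remaining section, add an edge $xz$, and regard the two paths from $x$ to the ends of its surrounding as single edges, called *arms*. Without the arms we have a forest, because each $x$ has degree one. Extending this forest to a spanning tree omits exactly $k$ arms. Realizing the edges $xz$ by shortest paths, we save at least $k\Lambda/2$ edges. By (∗), there are $O(\Delta_\rho/\rho)$ crowded sections.

Let $X''_\rho$ contain every $\rho$th vertex of each section that is non-inner, bent, or crowded. If $d(a,X''_\rho)>3\rho$, then $a$ is within $2\rho$ of a section of none of these kinds. Its surrounding is the required path. □

**Lemma 3.4.** *Put $X_\rho=X'_\rho\cup X''_\rho$. If $a\in S$ and $d(a,X_\rho)>3\rho$, then there is a $\Gamma\in\mathcal G$ such that every $x\in S\cap B(a,A\rho)$ is within $16\rho$ of a vertex of $\Gamma$ that lies at least $A\rho$ steps from both ends of $\Gamma$.*

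*Proof.* Let $\Gamma(t)$, $|t|\le4A\rho$, be the subpath from Lemma 3.2, and let $P$ be the path from Lemma 3.3. Every $\Gamma(t)$ is within $4\rho$ of some $P(p(t))$. Then $|p(t)-p(t')|$ differs from $d(\Gamma(t),\Gamma(t'))$ by at most $9\rho$, and so $p$ moves in steps of at most $10\rho$.

The two values $p(\pm4A\rho)$ are at distance between $3A\rho$ and $5A\rho$ from $p(0)$, and at distance at least $7A\rho$ from each other. Hence they lie on opposite sides of $p(0)$. The vertex $x$ is within $2\rho$ of some $P(q)$ with $|q-p(0)|\le2A\rho$. Choose $t$ with $|p(t)-q|\le10\rho$. Then $d(x,\Gamma(t))\le16\rho$, and straightness gives $|t|\le3A\rho$. □

## 4. Construction of the random tour

From here on, $G$ has treewidth at most $w$.

### 4.1. Outline of the construction

We cut $V$ recursively into cells and visit each cell without interruption. With an arbitrary order of the subcells, a path pays its own length once per scale, and this is the source of the logarithm. We sort the subcells by a Lipschitz function instead. A path along which this function grows steadily is then traversed without backtracking.

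No single function suits all paths. So every cell carries a short list of functions, each a small perturbation of the previous one. A long path reaches a cell through one of at most $w$ separator vertices, and each of these vertices protects one member of the list. A member that has lost its protection is deleted and later redrawn at random.

As long as the earlier members remain stable along a given path, a redrawn member serves that path permanently with constant probability. An induction over the positions in the list then bounds the total cost. An argument of a similar kind, with boundedly many priorities, is used by Lee and Sidiropoulos [19].

### 4.2. Details of the construction

Put $\varepsilon_k=100^{-k}$, $\varepsilon=100^{-w-2}$, and $\kappa=8(\nu+1)/\varepsilon$. Let $N$ be a power of two that is sufficiently large in terms of $w$, and put

$$M=N^3,\qquad \eta=\frac1{MN},\qquad b_j=M^j,\qquad t_j=Nb_j,\qquad r_j=\kappa t_j,\qquad R_j=N^2b_j .$$

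The symbol $o(1)$ refers to $N\to\infty$ with $w$ fixed, uniformly in everything else. Constants in $O(\cdot)$ may depend on $w$ and $N$.

For a vertex $z$, let $v$ be the top of $B(z,R_j)$, and let $W(z,j)$ be the set of neighbours of $T_v$ outside $T_v$. This set has at most $w$ elements, and none of them lies in $B(z,R_j)$. Let $\varphi_j$ be the distance to a nonempty colour class in Proposition 2.2, applied with $h=8t_j/\varepsilon$.

Every cell has a level and a *list* $F_1,F_2,\dots$ of functions on $V$. We put $F_0=0$. Every member of a list remembers the level at which it was created.

- $F_k$ is *used at $(z,i)$* if, for some $u\in W(z,i)$, the number $k$ is the least positive index with $|F_k(z)-F_k(u)|\ge\frac12\varepsilon_k\,d(u,z)$. This depends only on $F_1,\dots,F_k$.
- $F_k$ has *expired* for a cell $Q$ of level $j$ if there are a vertex $z$ and a level $i\ge j$, below the level at which $F_k$ was created, such that $F_k$ is not used at $(z,i)$ and $Q\subseteq B(z,2r_i-r_j)$.

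The construction has five steps. Steps (S1)–(S3) are applied, from the top down, to every cell $Q$ of level $j+1\ge1$. All random choices use fresh randomness.

**(S0)** The top cell is $V$. Its list is empty, and its level is any $j$ with $b_j\ge|V|$.

**(S1)** Let $F$ be the last member of the list of $Q$, or $0$ if the list is empty. The *sorting functions* of $Q$ are $F$ and $F+\varepsilon\varphi_j$. Draw $\xi,\xi'$ uniformly from $[0,t_j)$, and give each vertex $x$ the *key*

$$\Bigl(\bigl\lfloor (F(x)+\xi)/t_j\bigr\rfloor,\ \bigl\lfloor (F(x)+\varepsilon\varphi_j(x)+\xi')/t_j\bigr\rfloor\Bigr).$$

**(S2)** Partition $Q$ by keys, and split each class into its $(4t_j/\varepsilon)$-components. These are the *children* of $Q$, and they have level $j$. Order them lexicographically by key, breaking ties arbitrarily.

**(S3)** Consider each child $Q'$. If some member of the list of $Q$ has expired for $Q'$, then $Q'$ inherits only the members before the first such member. Otherwise $Q'$ inherits the whole list $F_1,\dots,F_{k-1}$ and appends

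$$F_k=F_{k-1}\pm\varepsilon_k\,d(u,\cdot).$$

Here the sign is uniformly random, $z$ is a fixed vertex of $Q'$, and $u$ is uniformly random in $W(z,j)$. If $W(z,j)$ is empty, take $u=z$.

**(S4)** Order each cell of level $0$ arbitrarily. This yields the tour $\pi$, whose order is written $\prec$.

**Lemma 4.1.**

*(i) A cell of level $j$ has diameter at most $r_j$.*

*(ii) A cell inherits at most $w$ members. Its sorting functions are $1$-Lipschitz, and they differ from each member $F_k$ by an $(\varepsilon_k/50)$-Lipschitz function.*

*(iii) Let $x,x'$ lie in different children of $Q$. If both sorting functions of $Q$ are larger at $x'$ than at $x$ by at least $\varepsilon d(x,x')$, then $x\prec x'$.*

*(iv) Condition on all cells and lists of level at least $i$. Let $Q$ have level $i$, let $j\le i$, and let $Z$ count the cells of level $j$ inside $Q$ that meet a given ball of radius $2b_j$. Then $\mathbf E\max(1,Z)\le1+o(1)$.*

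*Proof.* (i) Let $h=8t_j/\varepsilon$. On a class of equal keys, $\varphi_j$ varies by less than $h/4$. So the class lies within $h/4$ of the first colour class, or else inside the second one. In both cases its $(h/2)$-components have diameter at most $(\nu+1)h=r_j$.

(ii) Let $z$ be a vertex of a cell of level $j$. By (i), every inherited member is used at $(z,j)$, and at most $w$ members are used there. The rest follows by summing a geometric series.

(iii) Equal keys would give $d(x,x')<t_j/\varepsilon$ and thus put $x$ and $x'$ into the same child. So the keys differ, and that of $x'$ is at least as large in both coordinates.

(iv) When children of level $l\ge j$ are formed, the expected number of keys on the ball is at most $(1+4b_j/t_l)^2$. Within one cell, vertices of the ball with equal keys go to the same child. The product of these bounds over $l\ge j$ is $1+o(1)$. □

### 4.3. Behaviour along a straight path

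Fix an $\eta$-straight path $\Gamma$, and identify its vertices with their positions $0,\dots,|\Gamma|$. A *block* of level $j$ is an interval $[qb_j,(q+1)b_j)\subseteq[0,|\Gamma|)$ with integer $q$. We also view it as a set of $b_j$ vertices. The blocks form a forest under inclusion, and the maximal blocks are called *roots*.

Let $I$ be a block of level $j$. A larger block $K\supset I$ *anchors* $I$ if $K$ meets $W(z,j)$ for every vertex $z$ with $d(z,I)\le3r_j$. Let $h(I)>j$ be the least level of a block that anchors $I$, or $\infty$ if there is none.

**Lemma 4.2.** *Let $K$ have level greater than $j$. The blocks of level $j$ in $K$ that $K$ does not anchor have total size at most $18wR_j$.*

*Proof.* Let $v$ be the top of $K$. Let $Z$ consist of $v$ and the neighbours of $T_v$ outside $T_v$. Suppose that $I\subset K$, that $d(z,I)\le 3r_j$, and that $K$ misses $W(z,j)$. The ball $B(z,R_j)$ contains $I$. Let $v'$ be its top.

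The connected set $K$ meets $T_{v'}$ and avoids its outside neighbours, so $v\in T_{v'}$. The ball is connected, meets $T_v$, and contains $v'$. Hence it meets $Z$, and $I$ lies within $2R_j$ of $Z$. By straightness, at most $(w+1)(8R_j+1)$ vertices of $\Gamma$ do so. □

Let $F$ be a $1$-Lipschitz function on $V$. Let $f$ be its restriction to $\Gamma$, interpolated linearly and extended by constants, and let $m$ and $\alpha$ be as in section 2.

We define *reference slopes* $\sigma(F,I)$ from the top down. A root has $\sigma(F,I)=m(I)$. Any other block takes the value of its parent if that value is within $\varepsilon$ of $m(I)$. Otherwise the block is *reset* and has $\sigma(F,I)=m(I)$.

A block $I$ of level $j$, with ancestors $I=I_j\subset I_{j+1}\subset\cdots$, is *$F$-steady* if it is not reset, $h(I)<\infty$, and

$$\alpha(I_i)\le\varepsilon\,2^{j-i}/M\qquad\text{for } j\le i\le h(I). \tag{4.1}$$

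**Lemma 4.3.** *(i) Let $I$ be an $F$-steady block of level $j$. If $y\in I$ and $b_{j-1}\le|y'-y|\le b_{h(I)}$, then*

$$|f(y')-f(y)-\sigma(F,I)(y'-y)|\le3\varepsilon|y'-y|.$$

*(ii) The blocks inside a block $K_0$ that are not $F$-steady have total size $O(|K_0|)$.*

*Proof.* (i) Choose $i$ with $j\le i\le h(I)$ and $b_{i-1}\le|y'-y|\le b_i$. By (4.1), the slope of the chord from $y$ to $y'$ is within $\varepsilon$ of $m(I_i)$. For $j<l\le i$ we have $|m(I_{l-1})-m(I_l)|\le M\alpha(I_l)\le\varepsilon2^{j-l}$. Finally, $|m(I)-\sigma(F,I)|\le\varepsilon$.

(ii) By Lemma 4.2, the blocks for which $h(I)$ exceeds the level of $K_0$ have total size $O(|K_0|)$.

Among the other blocks, consider those that violate (4.1) at a given block $K=I_i\subseteq K_0$ with a given value $n=i-j$. Their total size is $O(M^{-n}|K|)$. This is trivial for $n\le1$. For $n\ge2$ it follows from Lemma 4.2, because $I_{i-1}$ does not anchor $I$. By Proposition 2.3, the blocks $K\subseteq K_0$ with $\alpha(K)>\varepsilon2^{-n}/M$ have total size $O(4^n|K_0|)$. Since $M>4$, the sum over $n$ is $O(|K_0|)$.

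It remains to count resets. For $y$ uniform in $K_0$, the slopes $m$ of the shrinking blocks containing $y$ form a martingale bounded by $1$. Its increments between successive resets are orthogonal and exceed $\varepsilon$ in absolute value. So the expected number of resets is at most $1+\varepsilon^{-2}$. □

A *pair* $(Q,I)$ consists of a cell and a block of the same level $j$ with $d(Q,I)\le b_j$. Its *weight* is $|I|=b_j$. Unless $I$ is a root, the two parents again form a pair. For every $y\in I$, the cell $Q$ meets $B(y,2b_j)$. Summing Lemma 4.1(iv) over $y$ therefore gives the following.

(∗∗) Let a pair be given, together with a family of its subblocks that is determined by the construction down to its level. The descendant pairs that use these blocks have expected weight at most $1+o(1)$ times the total size of the blocks.

In the same way, the pairs whose block is a root have expected weight at most $2|\Gamma|$.

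An index $k\ge1$ is *open* at $(Q,I)$ if the list of $Q$ has at least $k-1$ members and $|\sigma(F_l,I)|<\varepsilon_l/4$ for all $1\le l<k$. The pair is *$k$-critical* if $k$ is open and, in addition, $Q$ inherits no $k$th member or $I$ is not $F_k$-steady. It is *critical* if it is $k$-critical for some $k\le w+1$. Root pairs are $1$-critical.

Consider a pair that is not critical. By Lemma 4.1(ii), the index $w+1$ is not open. Hence the list has a first member $F_k$ with $|\sigma(F_k,I)|\ge\varepsilon_k/4$, which we call the *guide*. The members $F_1,\dots,F_k$ are inherited, and $I$ is steady for all of them. So the parent pair has the same guide, with the same reference slope.

**Lemma 4.4.** *The critical pairs have expected total weight $O(|\Gamma|)$.*

*Proof.* We use induction on $k$. Call a pair *old* if it is a root pair or is $l$-critical for some $l<k$. Let $E=O(|\Gamma|)$ be the expected weight of the old pairs.

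Suppose that $k$ is open at a pair that is not old. Then the pair inherits $F_1,\dots,F_{k-1}$ and is steady for them. So $k$ is open at its parent, with the same reference slopes. Consequently, a $k$-critical pair that is not old has one of three types.

- A *loss* has no $k$th member. Its parent has one, and this member has expired.
- A *birth* has just appended $F_k$. Its parent is old or a loss.
- A *disturbance* inherits $F_k$, but its block is not $F_k$-steady.

Let $E_{\rm loss}$, $E_{\rm birth}$, and $E_{\rm dist}$ be their expected weights. The *source* of a loss or a disturbance is its nearest proper ancestor that is old or a birth. The function $F_k$ in question is handed down unchanged from the source. By (∗∗) and Lemma 4.3(ii),

$$E_{\rm birth}\le2(E+E_{\rm loss}),\qquad E_{\rm dist}=O(E+E_{\rm birth}). \tag{4.2}$$

It remains to bound $E_{\rm loss}$.

*Claim 1. Consider an old pair or a birth that holds $F_k$, and a vertex $y$ of its block. The expected number of losses that have this source and whose block contains $y$ is at most $1+o(1)$.*

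Let $j$ be the largest level for which there are $z$ and $i\ge j$, below the creation level of $F_k$, such that $F_k$ is not used at $(z,i)$ and $d(z,y)\le2r_i-r_j+2b_j$. This level is determined by $F_1,\dots,F_k$ and $y$. If it does not exist, there are no such losses. If it exists, none of them has level above $j$.

Every cell of level $j-1$ that meets $B(y,2b_{j-1})$ lies in $B(z,2r_i-r_{j-1})$, so $F_k$ has expired for it. Thus the losses have level $j$ or $j-1$. A cell of level $j$ that meets $B(y,2b_j)$ accounts either for one loss, or for at most as many losses as it has children meeting $B(y,2b_{j-1})$. Two applications of Lemma 4.1(iv) prove the claim.

*Claim 2. Let $(Q,I)$ be a loss of level $j$. The losses whose source is a birth with parent $(Q,I)$ have expected weight at most $(1-\frac1{4w})|I|$.*

By Lemma 4.2, the children of $I$ that $I$ does not anchor have total size $o(|I|)$. By (∗∗) and Claim 1, they contribute $o(|I|)$.

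Let $(Q',I')$ be a birth such that $I$ anchors $I'$. That it is a birth is known before the random choice in (S3). The set $W(z,j-1)$ in that step contains a vertex $u\in I\setminus I'$. Put $g=d(u,\cdot)$ if $u$ precedes $I'$ on $\Gamma$, and $g=-d(u,\cdot)$ otherwise. Choose $s=\pm1$ with $s\,\sigma(F_{k-1},I')\ge0$. With probability at least $1/(2w)$, step (S3) creates

$$F_k=F_{k-1}+s\,\varepsilon_k\,g. \tag{4.3}$$

Assume that this happens. Call $y\in I'$ *safe* if

- $(g(y')-g(y))/(y'-y)\ge3/4$ for all other $y'\in I'$, and
- $I'$ anchors every smaller block that contains $y$.

The deficits $1-(g(y+1)-g(y))$ are nonnegative. By straightness, their sum over the edges of $I'$ is at most $\eta b_j=|I'|/N$. A vertex that violates the first condition lies in an interval whose deficit exceeds a quarter of its length. Covering these vertices by two families of disjoint such intervals shows that there are at most $16|I'|/N$ of them. By Lemma 4.2, only $o(|I'|)$ vertices violate the second condition.

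We show that no loss with source $(Q',I')$ has a safe vertex $y$ in its block. Suppose that one does, and let $(z,i)$ witness the expiry of $F_k$. Then $i\le j-2$ and $d(z,y)\le2r_i$. Let $K$ be the block of level $i$ that contains $y$. By the definition of the source, $K$ is steady for $F_1,\dots,F_{k-1}$, with the same reference slopes as $I'$.

Since $y$ is safe, $h(K)\le j-1$. So there is a vertex $u'\in W(z,i)\cap I'$ with $R_i-2r_i\le|u'-y|\le b_{h(K)}$. Lemma 4.3(i) and (4.3) give

$$\frac{|F_l(u')-F_l(y)|}{|u'-y|}\le\frac{\varepsilon_l}4+3\varepsilon\quad(l<k),\qquad \frac{|F_k(u')-F_k(y)|}{|u'-y|}\ge\frac{3\varepsilon_k}4-3\varepsilon .$$

Replace $y$ by $z$ in the numerators, and replace $|u'-y|$ by $d(u',z)$. This changes the quotients by $o(1)$. Hence $F_k$ is used at $(z,i)$, a contradiction.

By Claim 1, the losses with source $(Q',I')$ thus have expected weight at most $(1-\frac1{2w}+o(1))|I'|$. Summing with (∗∗) proves Claim 2.

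The source of a loss is an old pair, a birth with an old parent, or a birth whose parent is a loss. The two claims therefore give

$$E_{\rm loss}\le2E+4E+\Bigl(1-\frac1{4w}\Bigr)E_{\rm loss}.$$

All weights are finite, so $E_{\rm loss}\le24wE$. Together with (4.2), this completes the induction. □

## 5. Master tours up to a constant factor

**Theorem 5.1.** *For every $w$ there is a constant $C(w)$ such that every network of treewidth at most $w$ has a random tour $\pi$ with $\mathbf E\,\pi(S)\le C(w)\,\mathrm{opt}(S)$ for each $S\subseteq V$.*

*Proof.* We use the tour of section 4. Let $\gamma$ be a shortest closed walk through $S$, and let $L\geq 1$ be its length. By monotonicity, we may enlarge $S$ to the vertex set of $\gamma$. Apply section 3 with the $\eta$ of section 4 and with $A=16M^2$.

A *jump* $(a,a')$ consists of two vertices $a\prec a'$ that are consecutive in $S$. It suffices to show that the jumps have expected total length $O(L)$. Those of length at most $8r_1$ contribute $O(L)$, since $|S|\le L$. Every other jump has a *level* $j\ge1$, defined by $8r_j<d(a,a')\le8r_{j+1}$. For such a jump put $\rho=b_j/16$, so that $A\rho=b_{j+2}\ge d(a,a')$.

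First consider the jumps of level $j$ with $d(a,X_\rho)\le3\rho$. The vertex $a$ is the last vertex of $S$ in its cell of level $j$. By Lemma 4.1(iv), the expected number of these jumps is at most $2|X_\rho|$. Each has length $O(\rho)$. As $(X_\rho)$ is sparse, their contribution over all levels is $O(L)$.

For every remaining jump, Lemma 3.4 provides a path $\Gamma\in\mathcal G$ and positions $y,y'$ on it with $d(a,y)\le b_j$ and $d(a',y')\le b_j$. Both positions are at least $b_{j+2}$ steps from the ends of $\Gamma$. From level $j$ upward, the cells containing $a$ and the blocks containing $y$ form a chain of pairs. This chain ends in a root pair of level greater than $j$, and that pair is critical. The same holds for $a'$ and $y'$.

Let $l\ge j$ be least such that one of the two chains is critical at level $l+1$. Charge the jump to $\Gamma$ and to the pair $(Q,I)$ of level $l$ in that chain. By Lemma 4.4 and (∗∗), the children of critical pairs have expected weight $O(|\Gamma|)$. Moreover, $\sum_{\mathcal G}|\Gamma|=O(L)$. So it remains to prove that *the jumps charged to $\Gamma$ and $(Q,I)$ have total length $O(b_l)$.*

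Each of them has length at most $8r_{l+1}$, and at most two have exactly one end in $Q$. Consider one with both ends in $Q$. Then $l>j$, and neither chain is critical at the levels $j+1,\dots,l$. Put $\ell=|y'-y|$, and note that $7r_j\le\ell\le16r_{j+1}$. We claim:

(∗∗∗) Let $p$ be a position on the same side of $y$ as $y'$, with $\ell/3\le|p-y|\le3\ell$. Then every $x\in Q$ with $d(x,p)\le b_j$ satisfies $a\prec x$.

Indeed, $d(a,x)>r_j$. So the lowest cell that contains both $a$ and $x$ has a level between $j+1$ and $l$. At all these levels, the chain of $a$ has the same guide $F_k$ and the same reference slope $\sigma$, where $|\sigma|\ge\varepsilon_k/4$. Apply Lemma 4.3(i) at level $j+1$, together with Lemma 4.1(ii). Both sorting functions $\Phi$ of that lowest cell satisfy

$$|\Phi(x)-\Phi(a)-\sigma(p-y)|\le\bigl(3\varepsilon+\varepsilon_k/50+o(1)\bigr)|p-y|.$$

Thus $\Phi(x)-\Phi(a)$ has the sign of $\sigma(p-y)$ and absolute value at least $\varepsilon d(a,x)$. By Lemma 4.1(iii), this sign decides the order of $a$ and $x$. The sign is the same for all admissible $p$. Since $x=a'$ is admissible, (∗∗∗) follows. The symmetric statement at $y'$ holds with the conclusion $x\prec a'$.

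Let $(c,c')$ be another jump with both ends in $Q$ that is charged to $\Gamma$ and $(Q,I)$, and suppose it is no longer than $(a,a')$. Its level is at most $j$, and its two positions are at most $2\ell$ apart. Suppose that the interval between them meets the middle third of the interval between $y$ and $y'$. By (∗∗∗) and its symmetric version, one of $c,c'$ follows $a$, and one of them precedes $a'$. Hence $a\prec c'$ and $c\prec a'$, which is impossible for distinct jumps.

So the middle thirds belonging to these jumps are pairwise disjoint. All their positions are within $b_l$ of $Q$, and therefore lie in an interval of length $O(r_l)$. Since $d(a,a')\le2\ell$, the jumps have total length $O(b_l)$. □

**Corollary 5.2.** *Let $G$ be a network of treewidth at most $w$ with $n$ vertices.*

*(i) For every probability distribution on the subsets of $V$, some tour $\pi$ satisfies $\mathbf E_S\,\pi(S)\le C(w)\,\mathbf E_S\,\mathrm{opt}(S)$.*

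*(ii) There are $n$ tours such that, for every $S\subseteq V$, one of them satisfies $\pi(S)\le2C(w)\,\mathrm{opt}(S)$.*

*Proof.* Part (i) follows by averaging. For (ii), draw $n$ independent tours. By Markov's inequality, they all fail on a given nonempty set with probability at most $2^{-n}$. There are only $2^n-1$ such sets. □

We turn to the converse. The idea of accumulating backtracks over many scales comes from Bertsimas and Grigni [1] and from [14]. The second-order flatness of circles was also used by Kravaris [18].

**Theorem 5.3.** *The $n\times n$ grid with unit lengths has master ratio $\Omega(\sqrt{\log n})$.*

*Proof.* We may measure distances in the Euclidean norm. For a large integer $q$, put $\theta=2\pi/q$, $T=q^2$, and $\ell_i=10(1+2\cos\theta)^i$. Choose $q=\Theta(\sqrt{\log n})$ with $100q\ell_T\le n$.

A directed segment $e$ of length $\ell_i$ has *level* $i$. For $i\ge1$, its *children* are three consecutive sides of a regular $q$-gon of side length $\ell_{i-1}$ that lead from the start of $e$ to its end. They turn left if $i$ is even and right if $i$ is odd. Let $S(e)$ consist of the ends of the descendants of $e$ of level $0$, rounded to the grid.

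Consider the descendants of level $i$ of a segment $e_0$ of level $T$. They have three properties.

- The descendants of each stay within $\theta\ell_i$ of it.
- Consecutive ones differ in direction by at most $3\theta$, because the turns alternate between levels.
- Non-consecutive ones are at distance at least $\ell_i/2$. This follows from the second property if fewer than ten segments lie between them, and otherwise by induction from their parents.

Hence, for a descendant $e$ of level $i\ge1$ with middle child $e^*$,

$$d\bigl(S(e^*),S(e')\bigr)\ge\ell_i/5\quad\text{for every other descendant } e' \text{ of level } i. \tag{5.1}$$

Also $\mathrm{opt}(S(e_0))=O(3^T)=O(\ell_T)$, with absolute constants.

Give $e_0$ a uniformly random direction and a start that is uniform in the central square of side $n/2$. Fix any tour $\pi$. Call a segment $e$ a *valley* if the first vertex of $S(e)$ belongs to $S(e^*)$.

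Take a regular $q$-gon of side length $\ell_{i-1}$, oriented as prescribed for level $i$. Let its rotation be uniform, and let its centre be uniform in the central square of side $0.4n$. One of its sides carries the earliest vertex, so one of its $q$ chords spanning three sides is a valley. A uniformly chosen such chord has uniform direction. Given the direction, its start has density at most $(0.4n)^{-2}$ and lies in the central square of side $0.42n$.

Any specified descendant of $e_0$ also has uniform direction. Given the direction, its start has density $4/n^2$ throughout that square. So each descendant of level $i\ge1$ is a valley with probability at least $1/(2q)$. The valleys therefore have expected total length at least $T\ell_T/(2q)=q\ell_T/2$.

Charge each valley $e$ to the first vertex $p$ of $S(e)$. By (5.1), $p$ receives at most one valley per level. So it receives at most twice the length $\ell$ of its longest valley $e$. Unless $p$ is the first vertex of $S(e_0)$, its predecessor lies outside $S(e)$ and is thus at distance at least $\ell/5$. Hence the valleys have total length at most $10\,\pi(S(e_0))+2\ell_T$.

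It follows that $\mathbf E\,\pi(S(e_0))=\Omega(q\ell_T)$ for every tour, and therefore for every random tour. □

**Theorem 5.4.** *The master ratio is bounded on the networks whose graphs belong to a minor-closed class if and only if the class has bounded treewidth.*

*Proof.* One direction is Theorem 5.1. By Robertson and Seymour [24], a minor-closed class of unbounded treewidth contains all grids, and then Theorem 5.3 applies. □

## 6. Discussion

Exact master tours fail already on $K_{2,3}$. Random master tours with a constant ratio exist on every class of bounded treewidth, and on no other minor-closed class. We leave two questions open.

(1) Does every network of treewidth $w$ have a *single* tour whose ratio on all subsets is bounded in terms of $w$? Lemma 4.1(iv) limits the number of cells that meet a small ball only in expectation. A deterministic version of our proof would have to limit this number everywhere while preserving Lemma 4.1(iii).

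(2) How fast must $C(w)$ grow? The constant produced by our proof is at least exponential in $w$, whereas Theorem 5.3 shows only that $C(w)=\Omega(\sqrt{\log w})$.
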